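# Keeping faith on the ladder: The price of reporting test scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt (2017) calls a leaderboard *faithful* if its posted scores stay close to the actual scores on its $n$ holdout points, and shows that such scores can miss the true risk by $n^{-1/3}$. We ask whether a faithful leaderboard must itself be fooled. Can it post an overfitted score and still know which model is best?

Suppose posted scores must be within $\tau$ of the holdout scores. Up to logarithms, the optimal excess risk of the declared leader is $\min\{n^{-1/3},(n\tau)^{-1}+n^{-1/2}\}$. The optimal error of the posted score is $\min\{n^{-1/3},(n\tau)^{-2/3}+n^{-1/2}\}$. Thus a leaderboard that is faithful in Hardt's sense can choose its leader at the non-adaptive rate, while exact scores permit overfitting that no inspection of the holdout can expose. We also determine the sample complexity of estimating both the sample mean and the population mean of $k$ adaptive queries, for every pair of tolerances.

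## 1 Introduction

A benchmark score is read in two ways. It records how a model did on a particular test set, and it estimates how the model will do on new data. When models are built using earlier scores, the two readings come apart. Adaptive data analysis [DFH+15, HU14, BNS+16] protects the second reading by giving up some of the first.

Leaderboards show this clearly. The Ladder of Blum and Hardt [BH15] posts a test score only after a significant improvement, and tracks the best risk so far with error $\tilde O(n^{-1/3})$. Hardt's Shaky Ladder [Har17] adds noise and reaches $\tilde O(n^{-2/5})$. Hardt also showed that some distortion is needed. A *faithful* algorithm, whose updates lie within $1/(2\sqrt n)$ of the empirical risk, cannot improve on the exponent $1/3$.

That lower bound concerns the posted number: the analyst overfits a model, and the algorithm is obliged to repeat its inflated score. It leaves open whether the algorithm has been deceived. The organizer of a benchmark holds the individual test points and the entire history of submissions. Perhaps it can report every leader's score on the full test set, keep no data in reserve, and still give first place to the right model. We determine when this is possible.

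### 1.1 Our contributions

Call a leaderboard $\tau$-faithful if it reports the empirical risk of each new leader to within $\tau$. Its *selection error* is the largest amount by which the leader's risk ever exceeds the best risk submitted so far. In the next two statements, $1/n\le\tau\le1$ and the number of submissions satisfies $n\le k\le\mathrm{poly}(n)$.

**Theorem 1.1** (Informal version of Theorems 2.4 and 3.3). *The optimal selection error of a $\tau$-faithful leaderboard is*
$$\tilde\Theta\left(\min\left\{n^{-1/3},\ (n\tau)^{-1}+n^{-1/2}\right\}\right).$$

At Hardt's tolerance, then, faithfulness costs only logarithmic factors in selection error. At $\tau\le n^{-2/3}$, nothing beats the original Ladder. The lower bound comes from a new *camouflage attack*. It produces a classifier that is truly better than its negation, but whose predictions look like fair coin flips to someone who holds the entire sample.

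We also determine the accuracy of the posted number itself.

**Theorem 1.2** (Informal version of Theorems 2.4 and 3.4). *The optimal leaderboard error of a $\tau$-faithful leaderboard is*
$$\tilde\Theta\left(\min\left\{n^{-1/3},\ (n\tau)^{-2/3}+n^{-1/2}\right\}\right).$$

| Tolerance $\tau$ | $\le n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/5}$ | $\ge n^{-1/4}$ |
|---|---|---|---|---|
| Selection error | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Leaderboard error | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |

Hardt's lower and upper bounds are the two middle entries of the last row. In particular, the Shaky Ladder is optimal for the amount of noise it adds. Any leaderboard with error $\tilde O(n^{-1/2})$ can be forced to misreport a test score by $\tilde\Omega(n^{-1/4})$. Both curves are attained by an efficient deterministic algorithm, and both lower bounds hold for binary classification with the $0/1$-loss.

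The same question arises in general adaptive estimation, where every query is answered.

**Theorem 1.3** (Informal version of Theorem 4.1). *Suppose each of $k$ adaptive queries needs two answers, one within $\tau$ of its sample mean and one within $\alpha$ of its population mean. With $\sigma=\min\{\alpha,\tau\}$, the optimal sample size is*
$$\tilde\Theta\left(\min\left\{\frac k{\alpha^2},\frac1{\alpha\sigma}\right\}+\min\left\{\frac k\alpha,\frac{\sqrt k}\sigma\right\}\right).$$

This formula contains an abrupt transition. Take $k=n$. If $\tau$ exceeds $n^{-1/2}$ by a suitable polylogarithmic factor, population error $\tilde O(n^{-1/2})$ is possible. If $\tau$ is smaller than $n^{-1/2}$ by such a factor, the population error is at least $1/\mathrm{polylog}(n)$.

Our algorithm builds on recent work of Gribelyuk et al. [GLL+26], who answer $k$ adaptive queries with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. From them we take the chain of sample blocks, the online corrections, and the geometrically decreasing caps on the number of corrections. They reweight blocks toward the population and do not require accuracy on the sample. We instead predict the unweighted mean of every block. The rate $n^{-1/2}$ without a faithfulness constraint is to be expected from their work, and our subject is the dependence on $\tau$. Theorem 1.3 recovers their bound at $\tau=1$, and shows that adding a sample answer with $\tau=\alpha$ costs only logarithmic factors.

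Nissim et al. [NSS+18] proved that a *single* answer within $\alpha$ of both means requires $\tilde\Omega(\sqrt k/\alpha^2)$ samples. The case $\tau=\alpha$ of Theorem 3.4 is the leaderboard analogue. Related bounds are known for Gaussian queries [WLF16] and finite domains [LT24]. Allouah and Duchi [AD26] study selection error for leaderboards with many criteria, without a faithfulness constraint. For one Gaussian observation of variance $1/n$, the tradeoff between $\tau$ and $1/(n\tau)$ is familiar from data fission [LDWR21].

Our attacks use Hardt's idea of shifting submissions on an easy part of the domain, reconstruction from Hadamard queries [DN03, DY08], and fingerprinting [HU14, SU15, NSS+18, LT24].

### 1.2 Preliminaries

The sample $S$ consists of $n$ independent draws from a distribution $\mathcal D$ on $X\times Y$. For a function $g$, write $Pg$ for its population mean and $P_Sg$ for its sample mean. A model $f$ and a loss $\ell$ with values in $[0,1]$ define the query $g(x,y)=\ell(f(x),y)$. The risk of $f$ is $R(f)=Pg$ and its empirical risk is $R_S(f)=P_Sg$.

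**Faithful leaderboards.** In round $t\le k$, the analyst submits a model $f_t$. The algorithm may *accept* it, in which case $f_t$ becomes the leader and a new score $R_t$ is posted. Otherwise the leader is unchanged and $R_t=R_{t-1}$. The first model is always accepted. Let $f_t^*$ be the leader after round $t$.

**Definition 1.4.** A run is *$\tau$-faithful* if $|R_t-R_S(f_t)|\le\tau$ whenever $f_t$ is accepted. Its *leaderboard error* and *selection error* are
$$\mathrm{lberr}=\max_t\Big|R_t-\min_{i\le t}R(f_i)\Big|,\qquad \mathrm{selerr}=\max_t\Big(R(f_t^*)-\min_{i\le t}R(f_i)\Big).$$

Hardt's definition has $\tau=1/(2\sqrt n)$ and constrains the rounds with $R_t<R_{t-1}$. Scores need not decrease, since a better model may have a worse test score than an overfitted leader.

**Conventions.** A guarantee must hold for every domain, distribution, loss and analyst. By averaging, we may take the analyst to be deterministic in upper bounds. In lower bounds we may use a random distribution and a randomized analyst who knows it. Throughout, $k\ge2$, $0<\tau\le1$, $0<\beta\le1/3$, and $0<\alpha\le\alpha_0$ for a small absolute constant $\alpha_0$. We put
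$$\sigma=\min\{\alpha,\tau\},\qquad L=\log\frac{2k}{\sigma\beta}.$$
The symbols $c,C,C_0,C_1$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. We write $[v]$ for the multiple of $\sigma/16$ in $[0,1]$ nearest to $v$.

Each of our tasks can distinguish coins with biases $1/2\pm2\alpha$, using the two constant classifiers. Success with probability $2/3$ therefore always requires
$$n\ge c/\alpha^2.\tag{1}$$

## 2 The Twin Ladder algorithm

The algorithm computes two numbers for each query: an estimate $a$ of its population mean and an estimate $s$ of its sample mean. It splits the sample into blocks $S_0,\dots,S_J$ and a possibly empty remainder $S_*$, with means $P_0,\dots,P_J,P_*$. Each block is less overfitted than the one before, and the last is effectively fresh. A function $w_j$ learns to predict the difference between blocks $j$ and $j-1$. We write $\bar w$ for $w$ truncated to $[-1,1]$.

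> **Input:** Blocks $S_0,\dots,S_J,S_*$ and a step size $\eta$. Put $K_j=2^{J-j}$ and $w_1=\dots=w_J=0$.
>
> **For each** query $g$:
>
> 1. **For** $j=1,\dots,J$, let $e_j=P_jg-P_{j-1}g-P_0(\bar w_jg)$. **While** $\zeta e_j>\eta$ for a sign $\zeta$, *update* $w_j\leftarrow w_j+\zeta\eta g$ and recompute $e_j$. **Abort** as soon as $w_j$ has been updated $K_j$ times in total.
> 2. For $0\le j\le J$, put $a_j=P_0g+\sum_{i=1}^jP_0(\bar w_ig)$.
> 3. **Return** $a=a_J$ and $s=\frac1n\big(\sum_{j=0}^J|S_j|a_j+|S_*|a_J\big)$.

*Figure 1: The twin procedure.*

Only the values of $w_j$ on $S_0$ need to be stored, so the procedure is efficient. After step 1, telescoping gives
$$|P_jg-a_j|=|e_1+\dots+e_j|\le j\eta.\tag{2}$$

We say the procedure is used *with $K$ releases* if the analyst sees the pair $([a],[s])$ in at most $K$ rounds and sees nothing in the others. The decision to release may be any function of the pairs computed so far.

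**Parameter settings.** Given $\eta\le1/2$ and $2\le K\le\max\{k,5/\alpha\}$, let $K_0=2^J$ be the largest power of two not exceeding $\min\{K,1/\eta\}$. Then $1\le J=O(L)$. For a large constant $C_0$, we require
$$|S_1|=\dots=|S_J|=m=\lceil C_0L/\eta^2\rceil,\qquad |S_0|\ge2m\max\{1,K\eta\}.\tag{3}$$

We measure progress with a perceptron-style potential. Let $H(v)=v^2/2$ for $|v|\le1$ and $H(v)=|v|-1/2$ otherwise. Define
$$\Phi_j(w)=P_jw-P_{j-1}w-P_0H(w).$$

**Lemma 2.1.** *An update with $\zeta e_j\ge\eta$ increases $\Phi_j(w_j)$ by at least $\eta^2/2$.*

*Proof.* The derivative $H'(v)=\bar v$ is $1$-Lipschitz, so $H(v+u)\le H(v)+\bar vu+u^2/2$. The increase is therefore at least $\zeta\eta e_j-\eta^2P_0g^2/2\ge\eta^2/2$. ∎

A large potential certifies that a block is overfitted. A block that has caused few updates cannot be very overfitted, and this rules out an abort.

**Lemma 2.2.** *Use the procedure with $K$ releases and the settings (3). With probability at least $1-\beta/2$, it never aborts, and every query satisfies $|P_ig-Pg|\le\eta\sqrt{K_i}$ for $0\le i\le J$.*

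*Proof.* Put $\rho_i=\eta^2K_i/40$. By Bernstein's inequality, a function $h$ independent of $S_i$ satisfies
$$|P_ih-Ph|\le\sqrt{2\rho_iPh^2}+2\rho_i\|h\|_\infty\tag{4}$$
except with probability $2e^{-\rho_i|S_i|}$. We first show that (4) holds for all queries and for the final functions $w_j$ and $w_j^2$. We apply the counting argument of [BH15] to each block separately.

Let $i\ge1$ and fix all other blocks. The procedure reads $S_i$ only to decide on updates of $w_i$ and $w_{i+1}$. The whole run is thus determined by the ordered list of these updates, each specified by a round, an index and a sign. There are at most $(4k+1)^{2K_i}=e^{O(K_iL)}$ lists, whereas $\rho_i|S_i|\ge C_0K_iL/40$.

For $i=0$, the queries and the functions $w_j$ are determined by the list of all updates and all releases. There are at most $K$ of each, giving $e^{O(KL)}$ lists. Since $2K_0\max\{1,K\eta\}\ge K$, we have $\rho_0|S_0|\ge C_0KL/40$.

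Each list yields at most $k+2J$ functions. For large $C_0$, a union bound proves (4) for all of them with probability $1-\beta/2$. Assume this event. The bound on $|P_ig-Pg|$ follows from (4) and $\eta^2K_i\le1$.

Suppose $w=w_j$ causes an abort. Lemma 2.1 gives $\Phi_j(w)\ge\eta^2K_j/2$. Put $W=K_j\eta\le1/2$. Then $|w|\le W$, so $H(w)=w^2/2$. From (4) and the AM–GM inequality,
$$|P_iw-Pw|\le\tfrac18Pw^2+5\rho_i,\qquad P_0w^2\ge\tfrac12Pw^2-3W^2\rho_0.$$
Using $K_0\eta\le1$, we obtain the contradiction
$$\Phi_j(w)\le5(\rho_j+\rho_{j-1})+\tfrac32W^2\rho_0\le\left(\tfrac38+\tfrac3{160}\right)\eta^2K_j<\tfrac12\eta^2K_j.\qquad∎$$

The two curves in the introduction come from two ways of placing the bulk of the sample.

**Corollary 2.3.** *In the setting of Lemma 2.2, with probability at least $1-\beta$, every query satisfies $|a-Pg|\le(J+1)\eta$ and the following.*

*(i) If $S_*$ is empty, then $|s-P_Sg|\le J^2m\eta/n$.*

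*(ii) If $|S_0|=2m$, then $|s-P_Sg|\le(J+2)\eta$ and $|P_Sg-Pg|\le\eta+5m\eta\sqrt K/n$.*

*Proof.* The first bound follows from (2), Lemma 2.2 and $K_J=1$. Part (i) follows from (2), since $a_0=P_0g$ exactly.

The run does not depend on $S_*$. By Hoeffding's inequality and $n\ge m$, with probability $1-\beta/2$ all queries satisfy $\frac{|S_*|}n|P_*g-Pg|\le\eta$. Both bounds in (ii) now follow by summing over blocks. For the second we use Lemma 2.2 and $2\sqrt{K_0}+\sum_{j\ge1}\sqrt{K_j}\le5\sqrt K$. ∎

The **Twin Ladder** runs the twin procedure on the loss of each submission. It accepts the first model. Afterwards it accepts a model if its value $[a]$ is more than $\alpha/4$ below the value $[a]$ recorded for the leader. On acceptance it posts $[s]$ or $[a]$, as specified in the next proof. Define
$$n_{\rm sel}=\min\left\{\frac1{\alpha^3},\ \frac1{\alpha^2}+\frac1{\alpha\tau}\right\},\qquad n_{\rm lb}=\min\left\{\frac1{\alpha^3},\ \frac1{\alpha^2}+\frac1{\alpha^{3/2}\tau}\right\}.$$

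**Theorem 2.4.** *If $n\ge CL^4n_{\rm sel}$, there is an efficient deterministic algorithm whose run, with probability at least $1-\beta$, is $\tau$-faithful and has $\mathrm{selerr}\le\alpha$. If $n\ge CL^4n_{\rm lb}$, we can also guarantee $\mathrm{lberr}\le\alpha$.*

*Proof.* There are at most $K=\lfloor5/\alpha\rfloor$ acceptances. Suppose $|[a]-R(f_t)|\le\alpha/8$ in every round. The leader's recorded value exceeds that of any submission so far by at most $\alpha/4$. Hence $\mathrm{selerr}\le\alpha/2$. If each posted score is also within $\alpha/2$ of the accepted model's risk, then $\mathrm{lberr}\le\alpha$. Put $\Lambda=CL^4$.

*Large samples.* If $n\ge\Lambda/\alpha^3$, skip the twin procedure and use $a=s=R_S(f_t)$. This is the Ladder with finer rounding. There are $e^{O(KL)}$ transcripts, so Hoeffding's inequality gives $|R_S(f_t)-R(f_t)|\le\alpha/16$ for all $t$ with probability $1-\beta$. Both claims follow. Assume from now on that $n<\Lambda/\alpha^3$.

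*Selection error.* Take $\eta=\alpha/(C_1L)$, with $C_1$ large enough that $(J+2)\eta\le\alpha/16$ and $K\eta\le1$. The blocks need $(J+2)m=O(L^4/\alpha^2)$ points. Put all remaining points in $S_0$ and post $[s]$. By Corollary 2.3(i), $[a]$ is within $\alpha/8$ of the risk, and
$$|[s]-R_S(f_t)|\le O\big(L^4/(n\alpha)\big)+\sigma/16\le\tau.$$

*Leaderboard error.* Take $\eta=\sigma/(C_1L)$ and $|S_0|=2m$, and put the remaining points in $S_*$. The blocks fit if $n\ge\Lambda/\sigma^2$. For $\sigma=\alpha$ this is assumed. For $\sigma=\tau$ it follows from $n^2\ge\Lambda^2/(\alpha^3\tau^2)$ and $n<\Lambda/\alpha^3$. Since $\sigma\max\{\alpha,\tau\}=\alpha\tau$, Corollary 2.3(ii) gives
$$|[a]-R(f_t)|\le\frac\sigma8,\qquad |[s]-R_S(f_t)|\le\frac\sigma8,$$
$$|R_S(f_t)-R(f_t)|\le\eta+O\Big(\frac{L^2}{n\sigma\sqrt\alpha}\Big)\le\frac{\max\{\alpha,\tau\}}4.$$
Post $[s]$ if $\tau\le\alpha$ and $[a]$ otherwise. In both cases the score is within $\tau$ of the empirical risk and within $\alpha/2$ of the risk. ∎

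## 3 Two attacks on faithful algorithms

Both attacks use the following classification problem, with labels $\pm1$ and the $0/1$-loss. Let $d$ be a power of two. With probability $1/2$, the instance is uniform among $d$ *hard* points, and the label at hard point $x$ has mean $\mu_x$. Otherwise the instance is uniform among $4d$ *easy* points and has label $+1$.

For $b\in\{\pm1\}^d$, let $f_{b,i}$ predict $b_x$ at hard point $x$. It predicts $+1$ at the first $i$ easy points and $-1$ at the others. Let $N_x$ count the sample points at hard point $x$, and let $Z_x$ be the sum of their labels. Let $M_e$ count the sample points at easy point $e$. Then
$$R(f_{b,i})=\frac34-\frac i{8d}-\frac{\langle b,\mu\rangle}{4d},\qquad nR_S(f_{b,i})=\frac12\sum_xN_x-\frac12\langle b,Z\rangle+\sum_{e>i}M_e.\tag{5}$$
Given $\mu$, the vector $Z$ has mean $\bar Z=\frac n{2d}\mu$, and $\mathbb E\|Z-\bar Z\|^2\le n/2$.

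Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix. The analyst first submits $f_{h_1,0}$, and then the *probes* $f_{h_r,2r-1}$ and $f_{-h_r,2r}$ for $r=1,\dots,d$. Let $Q_i$ be the score shown after the probe with shift $i$. The analyst computes
$$z_r=n(Q_{2r}-Q_{2r-1})+\frac n{8d},\qquad \hat Z=\frac1d\sum_rz_rh_r.$$
Let $F$ be the event that every $Q_i$ is within $\tau$ of its probe's empirical risk.

**Lemma 3.1.**

*(i) Outside an event of probability $0.01$, $F$ implies $\|\hat Z-Z\|\le2n\tau+4\sqrt{n/d}$.*

*(ii) If every $Q_i$ is within $\alpha$ of its probe's risk, then $\|\hat Z-\bar Z\|\le2n\alpha$.*

*(iii) Suppose $d<1/(32\alpha)$ and $|\langle h_r,\mu\rangle|\le1/8$ for all $r$. Then each probe improves on all earlier submissions by more than $2\alpha$. A run with $\mathrm{selerr}\le\alpha$ or $\mathrm{lberr}\le\alpha$ therefore accepts every probe.*

*Proof.* For every vector $v$ we have $\|\hat Z-v\|^2=\frac1d\sum_r(z_r-\langle h_r,v\rangle)^2$. On $F$, (5) gives
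$$|z_r-\langle h_r,Z\rangle|\le2n\tau+|M_{2r}-n/(8d)|.$$
The last term has second moment at most $n/(8d)$, so the triangle and Markov inequalities prove (i). Under the hypothesis of (ii), (5) gives $|z_r-\langle h_r,\bar Z\rangle|\le2n\alpha$. In (iii), consecutive risks drop by at least $\frac1{8d}-\frac2{32d}>2\alpha$. ∎

Let $\mathcal V$ consist of the sample and all of the algorithm's coins. The probes do not depend on $\mu$, so $\hat Z$ is a function of $\mathcal V$. We will draw the coordinates of $\mu$ independently. They then remain independent given $\mathcal V$, with likelihoods proportional to
$$(1+\mu_x)^{(N_x+Z_x)/2}(1-\mu_x)^{(N_x-Z_x)/2}.\tag{6}$$

### 3.1 The camouflage attack

Precise scores tell the analyst what the sample says about $\mu$. The analyst can then build a classifier from the part of the truth that the sample misses.

Let $\mu=\epsilon\theta$, where $\epsilon\le1/2$ and $\theta$ is uniform on $\{\pm1\}^d$. Put $\gamma=\operatorname{artanh}\epsilon\le2\epsilon$. After probing, the analyst draws independent signs $b_x$ with means
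$$\tfrac12\big(\theta_x-\tanh(\gamma\hat Z_x)\big).$$
It then draws a uniform sign $\xi$ and submits $f_{\xi b,4d}$ followed by $f_{-\xi b,4d}$.

**Lemma 3.2.** *Suppose $d\ge6400$ and $\epsilon(2n\tau+4\sqrt{n/d})\le0.01$. There is an event $G$ with $\Pr(F\setminus G)\le0.03$ such that:*

*(i) on $G$, we have $R(f_{-b,4d})-R(f_{b,4d})\ge\epsilon/8$;*

*(ii) every function $\hat\xi$ of $(\mathcal V,\xi b)$ satisfies $\Pr(G\cap\{\hat\xi=\xi\})\le0.51$.*

*Proof.* Let $G_0$ be the event $\epsilon\|\hat Z-Z\|\le0.01$. It is determined by $\mathcal V$, and $\Pr(F\setminus G_0)\le0.01$ by Lemma 3.1(i). Let $G=G_0\cap\{\langle b,\theta\rangle\ge d/4\}$. Then (i) follows from (5).

The hypothesis gives $\epsilon\sqrt{n/d}\le1/400$. Hence $\mathbb E\|Z\|^2\le n$, and $\|Z\|\le10\sqrt n$ with probability $0.99$. When this and $G_0$ hold,
$$\mathbb E[\langle b,\theta\rangle\mid\mathcal V,\theta]\ge\frac d2-\epsilon\sqrt d\,\|\hat Z\|\ge\frac d2-\frac d{40}-\frac{\sqrt d}{100}\ge\frac{3d}8.$$
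The conditional variance is at most $d$, so $\langle b,\theta\rangle<d/4$ has conditional probability at most $64/d\le0.01$. Thus $\Pr(F\setminus G)\le0.03$.

For (ii), condition on $\mathcal V$ alone. By (6), $\theta_x$ has mean $\tanh(\gamma Z_x)$. The signs $b_x$ are therefore independent with means
$$\nu_x=\tfrac12\big(\tanh(\gamma Z_x)-\tanh(\gamma\hat Z_x)\big).$$
On $G_0$ we have $\|\nu\|\le\epsilon\|Z-\hat Z\|\le0.01$. The $\chi^2$-divergence of $b$ from the uniform distribution is $\prod_x(1+\nu_x^2)-1$. Its total variation distance from uniform is thus at most $\frac12(e^{\|\nu\|^2}-1)^{1/2}\le0.01$. If $b$ were uniform, $\xi b$ would be independent of $\xi$. So $\hat\xi=\xi$ has conditional probability at most $0.51$. ∎

**Theorem 3.3.** *Let $k\ge1/\alpha$. If an algorithm's run is $\tau$-faithful and has $\mathrm{selerr}\le\alpha$ with probability at least $2/3$, then $n\ge c\,n_{\rm sel}$.*

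*Proof.* Take $\epsilon=24\alpha$, and let $d$ be the largest power of two with $\epsilon d\le1/8$. The attack uses $2d+3\le k$ submissions, and Lemma 3.1(iii) applies. Every successful run therefore lies in $F$.

Suppose $n\le c\min\{\alpha^{-3},1/(\alpha\tau)\}$ for a small enough $c$. Then Lemma 3.2 applies. On $G$, the model $f_{b,4d}$ beats $f_{-b,4d}$ by at least $3\alpha$, and beats all earlier submissions by at least $1/4-\epsilon/2>\alpha$. A successful run must end with $f_{b,4d}$ as its leader, which identifies $\xi$. The success probability is at most $0.03+0.51<2/3$, a contradiction. Together with (1), this proves the theorem. ∎

The argument applies even if the final winner is chosen after the competition, with unlimited computation and complete descriptions of all submissions.

### 3.2 The residual attack

The next attack estimates $\mu$ from the scores and bets on the *errors* of that estimate. These errors must correlate with the sample whenever the scores are close to either the empirical or the true risks.

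**Theorem 3.4.** *Let $k\ge1/\alpha$. If an algorithm's run is $\tau$-faithful and has $\mathrm{lberr}\le\alpha$ with probability at least $2/3$, then $n\ge c\,n_{\rm lb}/\sqrt{\log(1/\alpha)}$.*

*Proof.* Let $d$ be the largest power of two not exceeding $10^{-5}/(\alpha\sqrt{\log(1/\alpha)})$. By the choice of $\alpha_0$, we may assume that $d$ exceeds any given constant. Put
$$\tau'=\tau+n^{-1/2},\qquad u=\min\{\alpha,\tau'\},\qquad\epsilon=2800\,u\sqrt d.$$
Note that $\epsilon\sqrt d\le0.028$. Let $\mu=\epsilon\theta$, with $\theta$ uniform on $[-1,1]^d$.

After probing, the analyst truncates each coordinate of $\frac{2d}{n\epsilon}\hat Z$ to $[-1,1]$ and calls the result $\hat\theta$. It draws independent signs $b_x$ with means
$$v_x=\tfrac12(\hat\theta_x-\theta_x)(1-\theta_x^2)$$
and submits $f=f_{b,4d}$. We will discard eight events, each of probability at most $0.01$, and examine a successful run outside them.

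*The estimate is good.* By Hoeffding's inequality, outside one discarded event,
$$\max_r|\langle h_r,\mu\rangle|\le\epsilon\sqrt{2d\log(200d)}\le1/8.$$
So every probe is accepted and is the best model so far. The same holds for $f$, by (5). In particular,
$$|R(f)-R_S(f)|\le\alpha+\tau.\tag{7}$$
Discard the event of Lemma 3.1(i) and the event $\|Z-\bar Z\|>10\sqrt n$. Parts (i) and (ii) of that lemma together give $\|\hat Z-\bar Z\|\le14nu$. Hence $\|\hat\theta-\theta\|\le\sqrt d/100$, and
$$\sum_x|\hat\theta_x-\theta_x|\le d/100.\tag{8}$$

*Its errors correlate with the sample.* Define $\omega(t)=(1-t^2)(1-\epsilon^2t^2)$ and $\psi_x(t)=(\hat\theta_x-t)\omega(t)$. On $[-1,1]$ we have $|\omega'|\le3$ and $|\psi_x'|\le7$. Given $\mathcal V$, the function $\psi_x$ is fixed and vanishes at $\pm1$. By (6), the conditional density of $\theta_x$ has logarithmic derivative $\epsilon(Z_x-N_x\epsilon t)/(1-\epsilon^2t^2)$. Integration by parts shows that
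$$T_x=\psi_x'(\theta_x)+2\epsilon v_x(Z_x-N_x\mu_x)$$
has conditional mean zero. The $T_x$ are conditionally independent, and $\mathbb E(Z_x-N_x\mu_x)^2\le n/(2d)$. Therefore $\mathbb E(\sum_xT_x)^2\le98d+4\epsilon^2n$.

Discard the event $|\sum_xT_x|>100\sqrt d+20\epsilon\sqrt n$. Since $\mathbb E\,\omega(\theta_x)\ge1/2$, we may also discard the event $\sum_x\omega(\theta_x)<0.4d$. Now (8) gives $-\sum_x\psi_x'(\theta_x)\ge0.37d$. For large $d$, it follows that
$$\sum_xv_x(Z_x-N_x\mu_x)\ge\frac d{6\epsilon}-10\sqrt n.$$

*The last model is overfitted.* By (5),
$$2n\big(R(f)-R_S(f)\big)=\sum_xv_x(Z_x-N_x\mu_x)+\sum_xv_x\mu_x\Big(N_x-\frac n{2d}\Big)+\langle b-v,Z-\bar Z\rangle-\Big(\sum_xN_x-\frac n2\Big).$$
Each of the last three terms has second moment at most $n$. For the first of them, use Cauchy–Schwarz and $\epsilon\sqrt d\le1$. For the second, use that the $b_x-v_x$ are independent and centered given $(\mathcal V,\theta)$. The third is a centered binomial.

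Discard the three events that one of these terms exceeds $10\sqrt n$ in absolute value. With (7), we obtain
$$\frac d{12\epsilon n}\le\alpha+\tau+\frac{20}{\sqrt n}\le20(\alpha+\tau').$$
Since $u(\alpha+\tau')\le2\alpha\tau'$, this says $\sqrt d=O(\alpha n\tau+\alpha\sqrt n)$. Hence $n\ge c\min\{\sqrt d/(\alpha\tau),\,d/\alpha^2\}$. Substituting $d$ and using (1) finishes the proof. ∎

This proof uses faithfulness only in rounds with $R_t<R_{t-1}$, as in Hardt's definition.

## 4 General adaptive estimation

A *twin estimator* receives $k$ adaptively chosen queries $g$ with values in $[0,1]$ and returns a pair $(a,s)$ for each. It *succeeds* if $|a-Pg|\le\alpha$ and $|s-P_Sg|\le\tau$ in every round. Put
$$n^*=\min\left\{\frac k{\alpha^2},\frac1{\alpha\sigma}\right\}+\min\left\{\frac k\alpha,\frac{\sqrt k}\sigma\right\}.$$

**Theorem 4.1.** *If $n\ge CL^6n^*$, an efficient twin estimator succeeds with probability at least $1-\beta$. Every twin estimator that succeeds with probability at least $2/3$ has $n\ge c\,n^*/\log^3(2k)$.*

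*Proof.* If $n\ge CL^6n^*$, then $n/(CL^6)$ is at least one of
$$\frac k{\alpha^2},\qquad\frac1{\alpha\sigma}+\frac k\alpha,\qquad\frac{1/\alpha+\sqrt k}\sigma.$$
In the first case, return $[P_Sg]$ twice and take a union bound over the $e^{O(kL)}$ transcripts. In the second, use Corollary 2.3(i) with $K=k$ and $\eta=\alpha/(C_1L)$. The settings (3) need $O(L^4/\alpha^2+L^2k/\alpha)$ points, and the sample error is $O(L^4/(n\alpha))+\sigma/16\le\tau$. The third case is Lemma 4.2 below.

For the lower bound, run the camouflage attack with $\epsilon=24\alpha$ and the largest power of two $d$ such that $2d+3\le k$. If $k$ is too small to allow $d\ge6400$, then (1) already proves the theorem. Take the $Q_i$ to be the sample answers, so that success implies $F$. On $G$, comparing the last two population answers of a successful run identifies $\xi$. Hence the hypothesis of Lemma 3.2 fails, and $n\ge c\min\{k/\alpha^2,1/(\alpha\tau)\}$. With (1), this gives the first term of $n^*$. Lemma 4.3 below gives the second. ∎

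### 4.1 A randomized twin procedure

We use three standard facts about differential privacy, for $\epsilon\le1$.

**(P1)** Consider at most $Q$ adaptive queries of sensitivity $\Delta$, and a cap $B\le Q$. The Sparse algorithm compares each query with a threshold and stops after $B$ positive answers. It is $(\epsilon,\delta)$-private. With probability $1-\delta$, each comparison is correct unless the query is within $O(\Delta\sqrt B\log^{3/2}(Q/\delta)/\epsilon)$ of the threshold. The Laplace mechanism answers $B$ numerical queries with the same privacy and error [DR14, Chapter 3].

**(P2)** Any interleaving of $(\epsilon_i,\delta_i)$-private interactive mechanisms with independent coins is $(\sum_i\epsilon_i,\sum_i\delta_i)$-private [Lyu22, VZ23].

**(P3)** Suppose a function $\phi$ with values in $[0,M]$ is chosen $(\epsilon,\delta)$-privately from the block $S_i$. Then $\mathbb EP_i\phi\le e^\epsilon\,\mathbb EP\phi+M\delta$, and the same holds with $P$ and $P_i$ exchanged. This follows by swapping a sample point with an independent copy [DFH+15, BNS+16].

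**Lemma 4.2.** *An efficient twin estimator succeeds with probability at least $1-\beta$ if $n\ge CL^6(\sqrt k+1/\alpha)/\sigma$.*

*Proof.* Choose $J$ with $k\le K_0=2^J<2k$, and set
$$\eta=\frac\alpha{C_1L},\qquad\gamma=\frac1{50}\min\{\eta,K_0^{-1/2}\},\qquad\delta=(\beta\eta/k)^{C_1}.$$
Give each of $S_0,\dots,S_J$ the size $m=\lceil C_0L^{5/2}/(\gamma\eta)\rceil$, with $C_0$ large compared to $C_1$. Together they hold $n'=O(L^6(\sqrt k+1/\alpha)/\alpha)$ points. For large $C$ we have $n'\le n\sigma/\alpha$.

We change Figure 1 in two ways.

- The tests of $e_j$ and $-e_j$ are made by an instance of Sparse with threshold $2\eta$, cap $K_j$ and privacy $(\gamma\sqrt{K_j},\delta)$.
- The numbers $a_J$ and $\frac1{J+1}\sum_ja_j$ pass through a Laplace mechanism with total privacy $(\gamma\sqrt{K_0},\delta)$, and are rounded to multiples of $\eta$ in $[0,1]$. Call the results $a$ and $s'$. We return $a$ and $s=(n's'+|S_*|P_*g)/n$.

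Fix $S_*$. The outputs of these $J+1$ mechanisms determine the queries and the functions $w_j$. All sensitivities are $O(L/m)$. By (P1), all noise errors are at most $\eta$, except with probability $\delta'=(J+1)\delta$. When they are, every update has $\zeta e_j\ge\eta$, and every completed round ends with $|e_j|\le3\eta$.

A block $S_i$ with $i\ge1$ is read only by instances $i$ and $i+1$, while $S_0$ is read by all the mechanisms. By (P2), the outputs are $(\epsilon_i,\delta')$-private in $S_i$ for every $i\ge0$, where $\epsilon_i=4\gamma\sqrt{K_i}$.

Fix $j$, and let $A$ be the event that $w_j$ causes an abort. Let $w$ be the final $w_j$ on $A$, and zero otherwise. Then $|w|\le M:=2k$. Put $\kappa=4\epsilon_{j-1}$, so that $\kappa\le1/2$ and $\kappa^2\le\eta^2K_j/4$. Apply (P3) to the positive and negative parts of $w$, and to $H(w)$. This gives
$$\mathbb E\,\Phi_j(w)\le\mathbb EP\big(\kappa|w|-\tfrac12H(w)\big)+5M\delta'\le\tfrac14\eta^2K_j\Pr(A)+5M\delta',$$
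because $\kappa|v|-H(v)/2\le\kappa^2$ for all real $v$. On the other hand, $\Phi_j(w)\ge-3M$ always, so Lemma 2.1 gives
$$\mathbb E\,\Phi_j(w)\ge\tfrac12\eta^2K_j\Pr(A)-4M\delta'.$$
Hence $\Pr(A)\le36M\delta'/\eta^2$. By the choice of $\delta$, with probability $1-\beta/2$ there is no abort and no large noise error.

Since $K_J=1$, a run without an abort agrees with the run that omits instance $J$. The queries of the latter are independent of $S_J$. By Hoeffding's inequality, they all satisfy $|P_Jg-Pg|\le\eta$ with probability $1-\beta/2$.

Telescoping as in (2) now gives $|a-Pg|\le(3J+3)\eta\le\alpha$. Likewise, $s'$ is within $\alpha$ of the mean of $g$ on $S_0\cup\dots\cup S_J$. Therefore $|s-P_Sg|\le n'\alpha/n\le\tau$. ∎

### 4.2 A tracing attack that uses both answers

The last attack uses the sample answers to identify most of the relevant sample points. When too few remain to affect those answers, it switches to the population answers. The masks and truncated scores follow [HU14, SU15, NSS+18].

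**Lemma 4.3.** *A twin estimator that succeeds with probability at least $2/3$ has $n\ge c\min\{k/\alpha,\sqrt k/\sigma\}/\log^3(2k)$.*

*Proof.* We may assume $n\le k/\alpha$. Put $q=\lfloor k/2\rfloor$, $\pi=1000\alpha$ and $n_0=100\pi n$. By (1), $1\le n_0=O(k)$. Let
$$\Delta_0=\min\{n\tau,n_0\},\qquad\Delta=2\Delta_0+\sqrt{n_0\log(200q)}.$$
Since $\Delta^2=O(n^2\sigma^2+n\alpha\log(2k))$, it suffices to prove $q=O(\Delta^2\log^2(2k))$. We may therefore assume $q\ge10^6\Delta^2$.

*The distribution.* Take $N$ sufficiently large in terms of $n$ and $k$, and draw uniform keys $\kappa_1,\dots,\kappa_N\in\{0,1\}^q$. Give mass $\pi/N$ to each point $(i,\kappa_i)$. Put the remaining mass on one point where all queries will vanish.

Let $I$ be the set of indices that occur in the sample. With probability $0.98$, no index repeats and $|I|\le n_0$. Condition on such a sample. In a successful run, the analyst can estimate the sample sum of each query to within $\Delta_0$. It uses $ns$ if $n\tau\le n_0$, and zero otherwise.

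*The attack.* Each index has a score, initially zero. An index is permanently *accused* once its score exceeds $\Theta=1000\Delta\sqrt q$ in absolute value. Let $U_t$ be the set of unaccused indices at the start of stage $t\le q$, and let $r_t=|I\cap U_t|$. Stage $t$ has four steps.

1. Query the indicator of $\{(i,\kappa):i\in U_t\}$, obtaining an estimate $\hat r_t$ of $r_t$.
2. Draw $p_t$ uniformly from $[0,1]$ and independent bits $c_{t,i}$ with mean $p_t$. Query
$$g_t(i,\kappa)=\mathbf 1\{i\in U_t\}\,\big(c_{t,i}\oplus\kappa(t)\oplus\kappa_i(t)\big).$$
Let $a$ be the population answer, and let $\hat\Sigma_t$ be the estimate of the sample sum $\Sigma_t=\sum_{i\in I\cap U_t}c_{t,i}$.
3. Put $W_t=\max\{\hat r_t,100\Delta\}$. Let $y_t=\hat\Sigma_t/\hat r_t$ if $\hat r_t>100\Delta$, and $y_t=a/\pi$ otherwise. Let $\phi_t(p)$ be $W_t(y_t-p)$ truncated to $[-\Delta,\Delta]$.
4. Add $\xi_{t,i}=\phi_t(p_t)(c_{t,i}-p_t)$ to the score of each $i\in U_t$.

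Let $\mathcal F_t$ contain the sample, the estimator's coins, and everything that occurs before step 2 of stage $t$. For $i\notin I$, the key bit $\kappa_i(t)$ is uniform given $\mathcal F_t$ and masks $c_{t,i}$. Given $\mathcal F_t$ and $g_t$, the function $\phi_t$ is therefore fixed, and $p_t$ has density proportional to $p^{\Sigma_t}(1-p)^{r_t-\Sigma_t}$. Given $p_t$ as well, each $c_{t,i}$ with $i\notin I$ still has mean $p_t$.

We discard five further events, each of probability at most $0.01$, and examine a successful run outside them.

*Truncation is inactive.* The score of an index $i\notin I$ is a martingale. By Kolmogorov's inequality, $i$ is accused with probability at most $10^{-6}$. Discard the event that more than $10^{-4}N$ such indices are accused. By Hoeffding's inequality, we may discard two more events and assume that for all $t$,
$$|\Sigma_t-p_tr_t|<\sqrt{n_0\log(200q)},\qquad\Big|\frac1N\sum_ic_{t,i}-p_t\Big|\le10^{-3}.$$
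If $\hat r_t>100\Delta$, then $|W_t(y_t-p_t)|=|\hat\Sigma_t-p_t\hat r_t|<\Delta$. Otherwise
$$|y_t-p_t|\le\alpha/\pi+10^{-3}+10^{-4}+n_0/N<0.01,$$
and again $|W_t(y_t-p_t)|<\Delta$.

*Scores in the sample grow.* Put $\psi_t(p)=p(1-p)\phi_t(p)$. Integrating by parts against the density of $p_t$ shows that
$$T_t=\psi_t'(p_t)+\sum_{i\in I\cap U_t}\xi_{t,i}$$
has mean zero given $\mathcal F_t$. Since $|\psi_t'|\le W_t/2$, its conditional second moment is at most $(W_t^2+\Delta^2r_t)/2$.

Let $V_t=\max\{r_t,100\Delta\}$, and let $A_t$ be the event $|\hat r_t-r_t|\le\Delta$. This event is determined by $\mathcal F_t$ and holds in a successful run. On it, $0.99\le W_t/V_t\le1.01$. The martingale $\sum_t\mathbf 1_{A_t}T_t/V_t$ thus has variance at most $q\Delta$. Discard the event that it exceeds $10\sqrt{q\Delta}\le0.01q$ in absolute value. Also discard the event $\sum_tp_t(1-p_t)<0.15q$.

As truncation is inactive, $-\psi_t'(p_t)/V_t\ge0.99\,p_t(1-p_t)-0.01$. We conclude that
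$$\sum_{t\le q}\ \sum_{i\in I\cap U_t}\frac{\xi_{t,i}}{V_t}\ge\frac q{10}.\tag{9}$$

*They cannot grow that much.* For $i\in I$, let $t_i$ be the last stage with $i\in U_t$. Scores never exceed $2\Theta$ in absolute value, and $1/V_t$ is nondecreasing. By summation by parts, $i$ contributes at most $4\Theta/V_{t_i}$ to (9).

Order $I$ by decreasing $t_i$. The $h$-th index has $V_{t_i}\ge r_{t_i}\ge h$. Hence $q/10\le4\Theta(1+\log n_0)$, which gives $q=O(\Delta^2\log^2(2k))$. ∎

## 5 Conclusion and open problems

Faithfulness limits the accuracy of a leaderboard's scores well before it limits the choice of leader. For $n^{-2/3}\le\tau\le n^{-1/2}$, the posted scores can be off by about $n^{-1/3}$. Yet the leader can be chosen as accurately as with a separate hidden test set of $(n\tau)^2$ points, up to logarithms, and no more accurately.

Three questions remain. We have not optimized logarithms or constants, and our parameter settings are not intended for practical sample sizes. Our attacks use the analyst's knowledge of the distribution, as the standard model allows, and the curves may differ for an analyst who has only a training set. Finally, Lemma 4.3 relies on the population answers being published. We do not know the optimal sample size when they are withheld until the end.
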